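# Linear-Size Neural Affine Maximizers Nearly Match Every Affine Maximizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Affine maximizer auctions (AMAs) are a standard search space for learning truthful auctions, but their menus can be exponential in the number $m$ of goods. Neural Affine Maximizers (NAMs) replace the menu by a concave boosting function. They are known to represent every AMA, but that result gives no subexponential bound on network size. We prove that, for any fixed number $n$ of additive buyers with independent values and any fixed $\varepsilon$, an input convex network of size $O(m)$ earns a $1-\varepsilon$ fraction of the best AMA revenue. For large $m$, one hidden layer suffices. The network can be found in randomized polynomial time, and the auction is exactly truthful. Linear size is optimal. In contrast, a finite menu needs $(ne^{-2\sqrt{n\varepsilon}})^m$ outcomes for the same guarantee, even for uniform values.

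## 1 Introduction

Automated mechanism design often enforces truthfulness by searching among affine maximizer auctions [8, 10, 17]. An AMA lists candidate outcomes, attaches a boost to each, and runs VCG on the boosted welfare. The paper that introduced Neural Affine Maximizers [2] replaces this list by an input convex neural network (ICNN, [1]), with the aim of avoiding an exponential number of parameters.

The main theorem of that paper [2, Theorem 3.2] states that every AMA is induced by some concave boosting function. However, the function is built from the entire menu, so the theorem does not show that a network is any smaller than the menu it replaces. The closest size bound we know concerns one buyer. Lin, Shi and Xie [16] prove that a menu with $m+C_\varepsilon$ options is nearly optimal for independent values. We show that this statement fails for two or more buyers.

In this work, we prove that **networks achieve linear size where menus cannot**. For every fixed $n$, a NAM of size $O(m)$ nearly matches the revenue of all AMAs, whatever their menu size (Theorem 3.1). The values may be irregular and non-identical, and the size does not depend on their range. An additive guarantee also holds for correlated buyers (Theorem 3.2). For one uniform value per buyer and good, menus need close to $n^m$ outcomes (Theorem 3.3).

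Our grouping of goods and our treatment of very large values follow the single-buyer arguments in [3, 13, 16]. Several buyers create two further obstacles. The allocation must respond to each small value, since that value decides who should receive the good. Payments also depend on counterfactual profiles, so they are not menu prices. We handle both by compressing the auction's convex potential. Further related works and attributions appear in Appendix A, and all proofs are in Appendix B.

## 2 Preliminary

**Auction Model.** There are $n$ additive, quasi-linear buyers and $m$ goods. A type profile is a matrix $t\in\mathbb R_+^{n\times m}$ with rows $t_i$ and columns $t^j$, drawn from a prior with compact support. The prior has *independent goods* if the columns are independent, and *independent values* if all entries are. Outcomes lie in $\mathcal X=(\Delta_n)^m$, where $\Delta_n=\{z\in\mathbb R^n_+:\sum_i z_i\le1\}$.

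We write $t[-i]$ for $t$ with row $i$ set to zero, $|\cdot|$ for the entrywise $\ell_1$ norm, and $t\cdot x$ for the entrywise inner product. For *caps* $\kappa\in[0,1]^{n\times m}$, let $\mathcal X_\kappa=\{x\in\mathcal X:x\le\kappa\}$. From here on, $O(\cdot)$ hides only absolute constants.

**Affine Maximizers.** A *rule* $(K,f)$ is a nonempty compact set $K\subseteq\mathcal X$ with a continuous cost $f$. Its *potential* is
$$W(t)=\max_{x\in K}\,\big(t\cdot x-f(x)\big).$$
An induced mechanism measurably selects a maximizer $x$ and charges
$$p_i=W(t[-i])-t[-i]\cdot x+f(x)=t_i\cdot x_i-\big(W(t)-W(t[-i])\big).\tag{1}$$
By the VCG argument, it is truthful and $0\le p_i\le t_i\cdot x_i$. The potential is convex, nondecreasing and $1$-Lipschitz, and every maximizer is a subgradient.

An **AMA** is a rule with finite $K$. A **NAM** is a rule with $K=\mathcal X$, and its boosting function is $-f$. As in [2], all buyer weights equal one. Let $\mathrm{OPT}$ be the supremum of expected revenue over all AMAs and their induced mechanisms.

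**Input Convex Networks.** In a ReLU ICNN, each neuron and the output receive an affine function of the input plus a nonnegative combination of the previous layer. The *size* is the number of neurons and nonzero parameters. A maximum of $P$ affine functions is an ICNN with at most $P$ neurons [7]. This follows by repeatedly using $\max(\ell,g)=\ell+(g-\ell)^+$ with $\ell$ affine.

## 3 Compact Neural Affine Maximizers

### 3.1 Revenue Guarantee

**Theorem 3.1.** *For every $n\ge1$ and $\varepsilon\in(0,\frac12]$ there are constants*
$$m_0\le\exp\exp\mathrm{poly}(n/\varepsilon),\qquad C\le\exp\exp\exp\mathrm{poly}(n/\varepsilon)$$
*with the following property. For every $m$ and every prior with independent values, there is a NAM such that:*

*(a) Its cost is a ReLU ICNN of size at most $(n/\varepsilon)^{O(n)}m+C$. If $m\ge m_0$, the network has one hidden layer.*

*(b) Every mechanism it induces has expected revenue at least $(1-\varepsilon)\mathrm{OPT}$.*

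*If the marginals are given as finite rational lists, such a NAM can be found with probability $0.99$ in time $C'(n,\varepsilon)\cdot\mathrm{poly}(\text{input length})$. The degree of the polynomial is an absolute constant.*

**Theorem 3.2.** *Suppose only that the goods are independent and that all values lie in $[0,1]$. Let $\mathrm{SW}=\mathbb E\sum_j\max_it_{ij}$. Then some NAM satisfying (a) earns at least $\mathrm{OPT}-\varepsilon\max(1,\mathrm{SW})$ under every induced mechanism.*

Theorem 3.2 covers all priors in the experiments of [2], including the correlated one. Allowing arbitrary NAMs in the definition of $\mathrm{OPT}$ would not increase it (Appendix B.2).

### 3.2 Separation between NAM and AMA

**Theorem 3.3.** *Fix $n$ and $\varepsilon\in(0,\frac12]$.*

*(a) For i.i.d. $U([0,1])$ values and all sufficiently large $m$, an AMA earning $(1-\varepsilon)\mathrm{OPT}$ has at least $(ne^{-2\sqrt{n\varepsilon}})^m$ outcomes.*

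*(b) For some prior with independent values, every ICNN whose NAM earns $(1-\varepsilon)\mathrm{OPT}$ has size at least $(1-\varepsilon)m$.*

Thus, for $n\ge2$ and small $\varepsilon$, networks are exponentially smaller than menus of comparable revenue.

## 4 Constructing Neural Affine Maximizers

### 4.1 Parameterization

**Definition 4.1 (Template).** A template with parameter $H$ has three parts:

- a partition of the goods into *buckets* $\beta$;
- a finite set $\mathcal D\subset\mathbb R^n_+$ of *directions*, each of norm one;
- finitely many linear forms $\ell_\pi$ in variables $\theta_{\beta d}$, called *features*.

In each form, the coefficients are nonnegative, and those belonging to any one bucket sum to at most $H+1$. Given *offsets* $\varphi=(\varphi_\pi)$, define
$$\theta_{\beta d}(x)=\max_{j\in\beta}d\cdot x^j,\qquad c_\varphi(x)=\max_\pi\big(\ell_\pi(\theta(x))-\varphi_\pi\big).$$

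The cost $c_\varphi$ is convex and nondecreasing. To implement its nested maxima in one layer, we store auxiliary variables in the allocations of a few goods of little value. The auction's own maximization then sets these variables.

**Proposition 4.2.** *Suppose a template has $A$ features and $P$ forms. Let $Z$ be a set of $A+1$ goods, and let $x^\circ$ be $x$ with the columns in $Z$ set to zero. For every $\varphi$, there is a one-hidden-layer ICNN $f$ of size $O(n|\mathcal D|m+AP)$ with two properties. It is nondecreasing in $x_{ij}$ for $j\notin Z$, and its minimum over the columns in $Z$ is $c_\varphi(x^\circ)$.*

### 4.2 Construction

**Step 1: A Revenue Surrogate.** Revenue depends on subgradients of $W$, which can change sharply under approximation. For $h\in(0,1]$, we use instead
$$J_W(t)=\frac{W((1+h)t)-W(t)}h-\sum_i\big(W(t)-W(t[-i])\big).$$

**Lemma 4.3.** *Let $(K,f)$ have potential $W$. At every $t$ and for every choice of maximizer, $(K,f)$ collects at most $J_W(t)$, and $(K,f/(1+h))$ collects at least $J_W(t)-nh|t|$. Moreover, $0\le J_W(t)\le|t|$.*

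**Step 2: Compressing the Potential.** This is the main step.

**Proposition 4.4.** *Let the goods be independent, with $\mathbb E|t|\le1$ and $|t^j|\le H$ for all $j$, where $H\ge1$. Let $\rho\in\mathbb R_+^{n\times m}$ satisfy $|\rho|\le1$. Let $1/\eta\ge2$ be an integer, and put $q=n+1/\eta+\ln H$.*

*These data determine a template with at most $(6/\eta)^n$ directions, $\exp\exp\mathrm{poly}(q)$ features and $\exp\exp\exp\mathrm{poly}(q)$ forms, for which the following holds. Take any $h\in(0,1]$, any caps $\kappa$, and any AMA with outcomes in $\mathcal X_\kappa$ and potential $W$. Then there are offsets $\varphi$ and caps $\bar\kappa$ such that the potential $V$ of $(\mathcal X_{\bar\kappa},c_\varphi)$ satisfies*
$$\mathbb EJ_V\ge\mathbb EJ_W-O\big(\eta(n+1/h)\big),\qquad\rho\cdot\bar\kappa\le\rho\cdot\kappa+3\eta.$$
*The columns of $\bar\kappa$ are convex combinations of those of $\kappa$, and are equal within each bucket. Any two offsets differ by at most $\exp\exp\mathrm{poly}(q)$.*

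**Step 3: Separating Very Large Values.** In Steps 3 and 4, values are independent and not all almost surely zero. Let $r_{ij}=\sup_v v\Pr[t_{ij}\ge v]$.

**Lemma 4.5.** *After dividing all values by a suitable power of two, $\mathrm{OPT}\ge\frac12$, and for every $i$ and $B\ge1$,*
$$\sum_jr_{ij}\le1,\qquad\sum_j\mathbb E\min(t_{ij},B)\le4+\ln B\le4\sqrt B,\qquad\mathbb E\Big(\sum_{i',j}\min(t_{i'j},B)\Big)^2\le18n^2B.$$

Adopt this normalization, and let $1/\varepsilon\ge2$ be an integer. For a *level* $l\in\{1,\dots,1/\varepsilon\}$, put
$$B=(n/\varepsilon)^{3l},\quad B'=(n/\varepsilon)^3B,\quad L=n^2B/\varepsilon,\quad\mu=n\lceil4+\ln B\rceil,\quad h=\varepsilon/(n\mu).$$
Let $E_0$ be the event that all values are at most $B$, and let $\hat t$ be $t$ conditioned on $E_0$. Then $\hat t$ has independent values and $\mathbb E|\hat t|\le\mu$. Let
$$\rho_{ij}=\max_{v\ge B'}v\Pr[t_{ij}\ge v],$$
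with maximizer $v_{ij}$. We have $|\rho|\le n$. The *score* of a potential and caps is
$$S(W,\kappa)=\Pr[E_0]\,\mathbb EJ_W(\hat t)+\sum_{i,j}(1-\kappa_{ij})\rho_{ij}.$$
The second term reflects a trade-off. A share of a good that is available cheaply cannot also be sold at a very high price.

**Proposition 4.6.** *Suppose an AMA earns $R$. Then there are a level, caps $\kappa$, and an AMA with outcomes in $\mathcal X_\kappa$ whose potential $W$ satisfies $S(W,\kappa)\ge(1-\varepsilon)R-O(\varepsilon)$.*

**Step 4: Recovering the Score.** One extra neuron for each buyer and good both enforces the cap and sells the remaining share.

**Proposition 4.7.** *Fix a level and caps $\kappa$. Let $f$ be continuous on $\mathcal X$ with minimum zero. For each $(i,j)$ with $\kappa_{ij}<1$, assume that $f$ is nondecreasing in $x_{ij}$, and that some $x\in\mathcal X$ has $x_{ij}=1$ and $f(x)\le L$. Let $V$ be the potential of $(\mathcal X_\kappa,f)$. Then every mechanism induced by the NAM with cost*
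$$F(x)=\frac{f(x)}{1+h}+(1-\varepsilon)\sum_{i,j}v_{ij}(x_{ij}-\kappa_{ij})^+\tag{2}$$
*earns at least $(1-\varepsilon)S(V,\kappa)-O(\varepsilon)$.*

### 4.3 Training and Inference

At each level, the template is determined by the prior. Only the offsets and the caps of the buckets remain to be chosen, and their number is bounded independently of $m$. A grid search over them gives the algorithm in Theorem 3.1. Running the resulting auction requires $n+1$ linear programs.

## 5 Conclusions and Discussions

For a fixed number of buyers with independent values, linear-size networks capture nearly all the revenue of the AMA class, while menus may need exponential size.

The guarantee concerns revenue. The small network need not reproduce a given AMA at each profile. The benchmark is the unit-weight class of [2], rather than all truthful mechanisms. The constants are far too large for practice, and we make no claim about gradient training. We leave open whether size polynomial in both $n$ and $m$ suffices.

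Some restriction on dependence between goods is necessary. With one buyer and two correlated goods, menus of bounded size can earn an arbitrarily small fraction of the optimum [11]. A ReLU ICNN of bounded size induces such a menu when maximizers are chosen at vertices of its epigraph.

## Appendix

## A Further Related Works

**Menu Complexity.** For one additive buyer with independent values, Babaioff, Gonczarowski and Nisan [3] obtain nearly optimal menus of size $(\log m/\varepsilon)^{O(m)}$. Kothari et al. [13] reduce unbounded values to almost bounded ones. Lin, Shi and Xie [16] reach $m+C_\varepsilon$ options, with a tower-type constant, and give an efficient approximation scheme.

Several devices used here appear for one buyer in [16]:

- discarding an intermediate range of values;
- grouping goods by ratios of high-value probabilities to low-value means;
- placing high values at random within a group;
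- making groups large enough for concentration and small enough to avoid collisions;
- preserving caps during compression, which builds on [3, 13].

The separation of very large values goes back to [4, 15]. Lemma 4.3 is a version of the standard price-discounting argument used in [3, 13]. Our additions are the directional features, the compression of the potential through the probes of Appendix B.3, and the one-layer implementation.

**Several Buyers.** Earlier approximation schemes exploit symmetry [9] or monotone hazard rates [6]. They compete with optimal mechanisms on those restricted priors. Theorem 3.1 competes with AMAs on all compactly supported product priors.

**Convex Neural Networks.** Hertrich and Loho [12] turn ICNNs into extended formulations. Proposition 4.2 goes in the opposite direction, using a classical exact penalty. The auxiliary coordinates matter, because an ICNN computing a maximum of $k$ numbers needs depth $k-1$ [5].

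## B Omitted Proofs

### B.1 Proof of Proposition 4.2

Let $g(\theta)=\max_\pi(\ell_\pi(\theta)-\varphi_\pi)$. Use $A$ of the coordinates $x_{1j}$, $j\in Z$, as variables $\vartheta_{\beta d}\in[0,1]$. Let $\vartheta_0$ be an affine image of the remaining one, ranging over $[g(\mathbf 0),g(\mathbf 1)]$. With $\beta(j)$ the bucket of $j$, set
$$f(x)=\vartheta_0+\sum_\pi\big(\ell_\pi(\vartheta)-\varphi_\pi-\vartheta_0\big)^++(H+1)\sum_{j\notin Z}\sum_d\big(d\cdot x^j-\vartheta_{\beta(j)d}\big)^+.$$
The size and monotonicity claims are immediate. The first two terms sum to at least $g(\vartheta)$. The third is at least
$$(H+1)\sum_{\beta,d}\big(\theta_{\beta d}(x^\circ)-\vartheta_{\beta d}\big)^+\ge g(\theta(x^\circ))-g(\vartheta).$$
Hence $f(x)\ge c_\varphi(x^\circ)$, with equality at $\vartheta=\theta(x^\circ)$ and $\vartheta_0=g(\vartheta)$. ∎

### B.2 Proof of Lemma 4.3

A maximizer $x$ at $t$ satisfies $h\,t\cdot x\le W((1+h)t)-W(t)$. With (1), this gives the first claim, and hence $J_W\ge0$. Monotonicity and the Lipschitz property give $J_W(t)\le|t|$.

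A maximizer $x$ for the discounted rule is a subgradient of $W$ at $(1+h)t$. Therefore $h\,t\cdot x\ge W((1+h)t)-W(t)$. Buyer $i$'s utility under that rule is
$$\frac{W((1+h)t)-W((1+h)t[-i])}{1+h}\le W(t)+h|t|-W(t[-i]).$$
Subtracting the utilities from $t\cdot x$ proves the second claim. ∎

Restricting a NAM to finite subsets of $\mathcal X$ approximates its potential uniformly on bounded sets. The lemma thus bounds its revenue by $\mathrm{OPT}+nh\,\mathbb E|t|$ for every $h$, and so by $\mathrm{OPT}$.

### B.3 Proof of Proposition 4.4

We (a) build the template, (b) average $W$ into a function $\Phi$, (c) compare $\Phi$ with $W$, and (d) compare $V$ with $\Phi$.

**Step (a): the template.** The probability vectors in $\mathbb R^N$ whose entries are multiples of $\eta/N$ form an $\eta$-net of the simplex, with at most $(6/\eta)^N$ points. Call this the *grid*. Let $\mathcal D$ be the grid in $\mathbb R^n$.

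For $0<a\le\eta$, define the set of *letters*
$$\mathcal A=\{a(1+\eta)^pd:\ p=0,1,\dots,\ \ a(1+\eta)^p\le H,\ \ d\in\mathcal D\}$$
and the parameters
$$N=|\mathcal A|+|\mathcal D|+n+1,\qquad G=|\mathcal D|(6/\eta)^N,\qquad k=\Big\lceil\frac H{\eta a^2}\Big\rceil,$$
$$\delta=\frac{\eta^2}{(k+1)G},\qquad\gamma=\eta\delta,\qquad b=\frac{\eta^2\gamma}{|\mathcal D|}.$$
Then $b<\gamma<\delta<a$. Starting from $a=\eta$ and repeatedly replacing $a$ by $b$ produces $1/\eta$ disjoint intervals $(b,a)$. Since $\mathbb E|t|\le1$, one of them satisfies
$$\sum_j\mathbb E\big[|t^j|;\ b<|t^j|<a\big]\le\eta.$$
Fix it. Each replacement multiplies $\ln(1/a)$ by at most $e^{\mathrm{poly}(q)}$, because $N\le e^{\mathrm{poly}(q)}\ln(1/a)$. Hence $1/b\le\exp\exp\mathrm{poly}(q)$.

Round each column into a large part $y^j$ and a small part $s^j$. For $t^j\neq0$, let $d\in\mathcal D$ be nearest to $t^j/|t^j|$.

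- If $|t^j|\ge a$, let $y^j$ be the longest letter in direction $d$ of length at most $|t^j|$.
- If $|t^j|\le b$, let $s^j=|t^j|d$.

All other parts are zero. In particular, $\mathbb E|y|+\mathbb E|s|\le1$. Describe good $j$ by the vector
$$g_j=\Big(\big(|\alpha|\Pr[y^j=\alpha]\big)_{\alpha\in\mathcal A},\ \big(\mathbb E[|s^j|;\ s^j\text{ has direction }d]\big)_{d\in\mathcal D},\ \rho^j,\ 1/m\Big)\in\mathbb R^N_+.$$
Its *weight* is $w_j=|g_j|>0$, and $\sum_jw_j\le3$.

Call $j$ *heavy* if $w_j>\gamma$, and *light* otherwise. Reset $s^j=0$ for heavy goods, which changes $s$ by at most $3b/\gamma$. Altogether,
$$\mathbb E|t-y-s|=O(\eta).\tag{3}$$

Each heavy good is its own *class* and its own bucket. Divide the light goods into classes $Q$ according to the grid point $\nu_Q$ nearest to $g_j/w_j$. Then
$$|g_j-w_j\nu_Q|\le\eta w_j\qquad(j\in Q).\tag{4}$$
There are at most $G$ pairs $(Q,d)$ with $Q$ light. Cut each light class greedily into buckets of weight at most $2\gamma$, all but one of weight at least $\gamma$. The total number of buckets is at most $3/\gamma+G\le4/\gamma$.

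Let $T_{\beta d}$ be the total length of the small parts in bucket $\beta$ with direction $d$. Put
$$M_{\beta d}=\mathbb ET_{\beta d},\qquad M_{Qd}=\sum_{\beta\subseteq Q}M_{\beta d},\qquad\Delta=\sum_{\beta,d}|T_{\beta d}-M_{\beta d}|.$$
Let $Y$ count the nonzero columns of $y$. Independence gives $\operatorname{Var}T_{\beta d}\le bM_{\beta d}$ and $\operatorname{Var}Y\le\mathbb EY$. Using Cauchy–Schwarz,
$$\mathbb E\Delta\le\sqrt{4b|\mathcal D|/\gamma}=2\eta,\qquad\mathbb EY\le1/a,\qquad\mathbb EY^2\le2/a^2.\tag{5}$$

A *pattern* $\pi$ assigns one letter $\pi_\beta$ to each of at most $k$ buckets. Writing $d(\alpha)$ for the direction of a letter, define
$$\ell_\pi(\theta)=\sum_{\beta\text{ used by }\pi}|\pi_\beta|\,\theta_{\beta,d(\pi_\beta)}+\sum_{\beta,d}M_{\beta d}\theta_{\beta d}.$$
This is a template with at most $4|\mathcal D|/\gamma$ features and $(|\mathcal A|+1)^{4/\gamma}$ forms, as required.

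**Step (b): averaging.** A *list* $\Lambda$ is a finite sequence of entries $(Q_r,z_r)$, each consisting of a class and a vector in $\mathbb R_+^n$. For each entry, independently draw a good $I_r\in Q_r$ with probability proportional to its weight. Let $\Lambda^*$ be the matrix obtained from zero by adding each $z_r$ to column $I_r$. With $s'$ an independent copy of $s$, define
$$\Phi(\Lambda)=\mathbb EW(s'+\Lambda^*).$$
This function is nondecreasing and $1$-Lipschitz in the vectors. It is unaffected by reordering or by adding zero entries.

Let $\varphi_\pi$ be the value of $\Phi$ on the list of the letters of $\pi$, each paired with the class of its bucket. Then $0\le\varphi_\pi-\varphi_\emptyset\le kH$.

For $j\in Q$, let $\bar\kappa^j$ be the $w$-weighted average of the columns of $\kappa$ in $Q$. Heavy columns are unchanged, and $\sum_{j\in Q}w_j(\bar\kappa^j-\kappa^j)=0$ in each class. The $\rho$-coordinates of (4) therefore give $\rho\cdot(\bar\kappa-\kappa)\le3\eta$.

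Fix a selection $x^*(\cdot)$ of maximizers for $W$. For a list $\Lambda$, let $\xi_r$ be the expectation of column $I_r$ of $x^*(s'+\Lambda^*)$. The vector $\xi_r$ lies in $\Delta_n$ and respects the caps $\bar\kappa$ of class $Q_r$. Identical entries have identical vectors $\xi_r$. If $\Lambda'$ has the same classes as $\Lambda$ and vectors $z'_r$, averaging the subgradient inequality gives
$$\sum_rz'_r\cdot\xi_r-\Phi(\Lambda')\le\sum_rz_r\cdot\xi_r-\Phi(\Lambda).\tag{6}$$

We use three kinds of lists, all determined by $y$.

- $\Lambda^0$ contains each nonzero $y^j$, paired with the class of $j$.
- $\Lambda^{-i}$ is $\Lambda^0$ with coordinate $i$ of every vector set to zero.
- $\Lambda^+$ is $\Lambda^0$ with its vectors multiplied by $1+h$, followed by *probes*. For each light class $Q$ and direction $d$, there are $\lceil hM_{Qd}/\delta\rceil+k$ probes $(Q,\delta d)$.

By (3), replacing $t$ with $y+s$ changes each expected potential below by $O(\eta)$.

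**Step (c): comparing $\Phi$ with $W$.** We prove
$$\begin{aligned}\mathbb E\Phi(\Lambda^0)&\le\mathbb EW(t)+O(\eta),\\ \mathbb E\Phi(\Lambda^{-i})&\ge\mathbb EW(t[-i])-O(\eta),\\ \mathbb E\Phi(\Lambda^+)&\ge\mathbb EW((1+h)t)-O(\eta).\end{aligned}\tag{7}$$

Given $t$, draw columns $u^j$ independently. If $s^j\neq0$ has direction $d$, let $u^j=\delta d$ with probability $h|s^j|/\delta$. Otherwise let $u^j=0$. Then $\mathbb E[u\mid t]=hs$. Jensen's inequality and monotonicity give
$$\mathbb EW((1+h)(y+s))\le\mathbb EW((1+h)y+u+s),\qquad W((y+s)[-i])\le W(y[-i]+s).\tag{8}$$
The matrix $\omega=y+u$ determines both $y$ and $u$, since $\delta<a$ and their supports are disjoint. Put $q_j=\Pr[\omega^j\ne0]\le\mathbb E|\omega^j|/\delta$. Then $\sum_jq_j\le1/\delta$, and $q_j\le\gamma/\delta=\eta$ for light $j$. We make three replacements.

*First, make $s$ independent of $\omega$.* The law of $s^j$ given $\omega^j=0$ is within total variation distance $q_j$ of its unconditional law. Conditionally on $\omega^j$, maximally couple $s^j$ with a variable $s'^j$ having the unconditional law. Do this independently over $j$. Then $s'$ is independent of $\omega$, and $\Pr[s^j\ne s'^j]\le2q_j$. Hence $\mathbb E|s-s'|\le4b/\delta\le4\eta$.

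*Second, relocate the nonzero columns of $\omega$.* View $\omega$ as a multiset of pairs (good, vector). The distance between two multisets is the total length of the vectors in their symmetric difference. The distance between two laws is the infimum of the expected distance over couplings. *Relocation* moves each pair independently to a good in its class, drawn proportionally to weight. It does not increase the distance between laws, since shared pairs can be moved together.

A Bernoulli and a Poisson variable of mean $q_j$ can be coupled with expected absolute difference $2(q_j-1+e^{-q_j})\le q_j^2$, as in classical Poisson approximation [14]. So replacing a light column $\omega^j$ by a Poisson multiset of the same intensity costs at most $q_j\mathbb E|\omega^j|\le\eta w_j$. By (4), a further cost of $\eta w_j$ changes the intensities to
$$w_j\nu_{Q,\alpha}/|\alpha|\ \text{ at }(j,\alpha),\qquad hw_j\nu_{Q,d}/\delta\ \text{ at }(j,\delta d).$$
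Within a class these are proportional to $w_j$, so the resulting Poisson law is invariant under relocation. Heavy columns are independent of light ones and do not move. By the triangle inequality, the laws of $\omega$ and its relocation are at distance $O(\eta)$.

The matrices $y$, $y[-i]$ and $(1+h)y+u$ extend additively to $2$-Lipschitz functions of the multiset. Up to $O(\eta)$, we therefore have
$$\mathbb EW(y+s)=\mathbb E\Phi(\Lambda^0),\qquad\mathbb EW(y[-i]+s)=\mathbb E\Phi(\Lambda^{-i}),\qquad\mathbb EW((1+h)y+u+s)=\mathbb E\Phi(\tilde\Lambda).$$
Here $\tilde\Lambda$ is $\Lambda^+$ with its probes replaced by the nonzero columns of $u$.

*Third, fix the numbers of probes.* The number of entries $(Q,\delta d)$ in $\tilde\Lambda$ is a sum of independent indicators with total mean $hM_{Qd}/\delta$. Therefore
$$\mathbb E|\Phi(\tilde\Lambda)-\Phi(\Lambda^+)|\le\sum_{Q\text{ light},\,d}\big(\sqrt{\delta M_{Qd}}+(k+1)\delta\big)\le\sqrt{\delta G}+(k+1)\delta G\le2\eta.$$
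Together with (8), this proves (7).

**Step (d): comparing $V$ with $\Phi$.** Write $c_\varphi=c_1+c_2$, where
$$c_1(x)=\max_\pi\Big(\sum_{\beta\text{ used by }\pi}\max_{j\in\beta}\pi_\beta\cdot x^j-\varphi_\pi\Big),\qquad c_2(x)=\sum_{\beta,d}M_{\beta d}\theta_{\beta d}(x).$$
A light bucket contributes at most $2\gamma$ to $c_2$, and a heavy bucket contributes nothing. By (5), $\mathbb E[2\gamma Y]\le2\eta$.

*Upper bound at $t$.* Obtain $\tilde y$ from $y$ by deleting every letter that shares its bucket with another, and deleting all letters if $Y>k$. Given $y^j$, the probability of another letter in its bucket is at most $2\gamma/a$. Thus
$$\mathbb E|y-\tilde y|\le2\gamma/a+H\,\mathbb EY^2/k\le4\eta.$$
The letters of $\tilde y$ form a pattern with offset at most $\Phi(\Lambda^0)$. Hence $c_1(x)\ge\tilde y\cdot x-\Phi(\Lambda^0)$ for all $x\in\mathcal X$. Also $s\cdot x\le\sum T_{\beta d}\theta_{\beta d}(x)\le c_2(x)+\Delta$. It follows that
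$$V(y+s)\le\Phi(\Lambda^0)+|y-\tilde y|+\Delta.\tag{9}$$

*A bound on $c_1$.* Say that $x$ *fits* a list $\Lambda$ if any set of at most $k$ goods $j$ with $x^j\ne0$ can be matched to distinct entries $r$ with $j\in Q_r$ and $x^j=\xi_r$. In that case,
$$c_1(x)\le\sum_rz_r\cdot\xi_r-\Phi(\Lambda).\tag{10}$$
To see this, fix $\pi$ and choose a maximizing good in each bucket it uses. These goods are distinct. Match those with nonzero columns to entries of $\Lambda$. Form $\Lambda'$ by putting the corresponding letters in the matched entries and zero elsewhere. Then $\Phi(\Lambda')\le\varphi_\pi$, and (6) gives (10).

*Lower bound at $t[-i]$.* Take the vectors $\xi_r$ of $\Lambda^{-i}$. Give each good with $y^j\ne0$ the vector of its own entry, and leave the other goods unallocated. This $x\in\mathcal X_{\bar\kappa}$ fits the list, and $c_2(x)\le2\gamma Y$. By (10),
$$V((y+s)[-i])\ge\Phi(\Lambda^{-i})-2\gamma Y.\tag{11}$$

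*Lower bound at $(1+h)t$.* Take the vectors $\xi_r$ of $\Lambda^+$, and let $\xi_{Qd}$ be the common vector of the probes $(Q,\delta d)$. For light classes, put
$$e_{Qd}=\max_{d'}d\cdot\xi_{Qd'}\in[0,1],\qquad\Gamma=\sum_{Q,d}M_{Qd}e_{Qd}.$$
Define $x\in\mathcal X_{\bar\kappa}$ as follows. A good with $y^j\ne0$ gets the vector of its own entry. A good in class $Q$ whose small part is nonzero with direction $d$ gets a vector $\xi_{Qd'}$ attaining $e_{Qd}$. Other goods are unallocated.

There are at least $k$ probes of each kind, so $x$ fits $\Lambda^+$. By (10) and $(k+1)\delta G=\eta^2$,
$$c_1(x)\le(1+h)\,y\cdot x+h\Gamma+\eta^2-\Phi(\Lambda^+).$$
In a light bucket $\beta\subseteq Q$ containing no letter of $y$, we have $\theta_{\beta d}(x)\le e_{Qd}$. Hence $c_2(x)\le\Gamma+2\gamma Y$. Finally, $s\cdot x\ge\Gamma-\Delta$. The terms in $\Gamma$ cancel, leaving
$$V((1+h)(y+s))\ge\Phi(\Lambda^+)-\eta^2-2\Delta-2\gamma Y.\tag{12}$$

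Take expectations in (9), (11) and (12), and apply (7). In expectation, $V\le W+O(\eta)$ at $t$, while $V\ge W-O(\eta)$ at each $t[-i]$ and at $(1+h)t$. The coefficients of these points in $J$ are $-(n+1/h)$, $1$ and $1/h$, respectively. This proves the proposition. ∎

### B.4 Proof of Lemma 4.5

Call $U>0$ *admissible* if, for every $i$,
$$\sum_jr_{ij}\le U\qquad\text{and}\qquad\sum_j\mathbb E\min(t_{ij},U)\le4U.$$
Any number above an admissible one is admissible. Integrating tails gives $\mathbb E\min(t_{ij},U)^2\le2Ur_{ij}$.

We claim that $U=\mathrm{OPT}$ is admissible. Posting item prices to buyer $i$ alone is an AMA, which gives the first condition. Consequently, $\sum_j\min(t_{ij},U)$ has variance at most $2U^2$. Suppose its mean $M$ exceeds $4U$. By Chebyshev's inequality, offering buyer $i$ the grand bundle at price $M/2$ succeeds with probability above $\frac12$. This AMA earns more than $U$, a contradiction.

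Divide all values by the least admissible power of two, which is at most $2\,\mathrm{OPT}$. Then $\mathrm{OPT}\ge\frac12$ and $\sum_j\Pr[t_{ij}\ge v]\le1/v$. Integrating from $1$ to $B$ gives the bound $4+\ln B$. Each buyer's truncated sum has second moment at most $16B+2B$, and Cauchy–Schwarz gives the last claim. ∎

We record two consequences. First,
$$\mathbb E\big[|t|;\ E_0,\ |t|>L\big]\le18n^2B/L=18\varepsilon.\tag{13}$$
Second, let $E_{ij}$ be the event that all entries other than $t_{ij}$ are at most $B$ and sum to at most $L$. This event is independent of $t_{ij}$, and
$$1-\Pr[E_{ij}]\le n/B+18n^2B/L^2=O(\varepsilon/n).\tag{14}$$
Note also that $L/B'=\varepsilon^2/n$.

### B.5 Proof of Proposition 4.6

Let the AMA be $(K_0,f_0)$, normalized so that $\min f_0=0$, with potential $W_0$. The events $B<\max_{i,j}t_{ij}\le B'$ are disjoint across levels. Choose a level at which this event contributes at most $\varepsilon R$ to revenue.

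Let $K=\{x\in K_0:f_0(x)\le L\}$. Let $W$ be the potential of $(K,f_0)$, and put $\kappa_{ij}=\max_{x\in K}x_{ij}$.

**Profiles in $E_0$.** If $|t|\le L$, every maximizer at $t$ or $t[-i]$ has cost at most $L$. Revenue is then at most $J_W(t)$ by Lemma 4.3. By (13) and $J_W\ge0$, the event $E_0$ contributes at most $\Pr[E_0]\,\mathbb EJ_W(\hat t)+18\varepsilon$.

**Profiles with a value above $B'$.** A buyer whose own values are at most $B'$ pays at most $\sum_j\min(t_{ij},B')$. Independently, some other buyer has a value above $B'$ with probability at most $n/B'$. These payments total at most $4n^2/\sqrt{B'}=O(\varepsilon)$ in expectation.

The remaining payments total at most $\sum_{i,j}\mathbb E[p_i;\ t_{ij}\ge\tau_{ij}]$, where $\tau_{ij}=\max(B',\max_{j'\ne j}t_{ij'})$.

Fix $(i,j)$, and condition on all entries except $z=t_{ij}$. Write $\tau=\tau_{ij}$ and $\sigma=\sum_{j'\ne j}t_{ij'}$. Let $\psi(z)=W_0(t)-W_0(t[-i])$ be the buyer's utility, and let $\chi(z)$ be her share of good $j$. Outside the type space, choose maximizers arbitrarily. Then $\chi$ is a subgradient of the convex function $\psi$, and
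$$p_i\le z\chi(z)-\psi(z)+\sigma.$$

Put $\kappa'=(\kappa_{ij}-2L/B')^+$ on $E_{ij}$, and $\kappa'=0$ otherwise. We claim that
$$\chi(\tau)\ge\kappa',\qquad\psi(\tau)\ge\kappa'\tau.$$
Both are clear if $\kappa'=0$. On $E_{ij}$ we have $\tau=B'$, and at $z=\tau$,
$$\tau\kappa_{ij}-L\le W_0(t)\le\tau\chi(\tau)+L,\qquad W_0(t[-i])\le L.$$
These inequalities prove the claim.

Let $v(\zeta)=\inf\{z'\ge\tau:\chi(z')\ge\zeta\}$. For $z\ge\tau$, convexity gives
$$z\chi(z)-\psi(z)=\tau\chi(\tau)-\psi(\tau)+\int_{\chi(\tau)}^{\chi(z)}v(\zeta)\,d\zeta.$$
Inside the integral, $B'\le v(\zeta)\le z$. Every price $v\ge B'$ satisfies $v\Pr[z\ge v]\le\rho_{ij}$. Hence
$$\mathbb E_z\big[z\chi(z)-\psi(z);\ z\ge\tau\big]\le(\chi(\tau)-\kappa')\rho_{ij}+(1-\chi(\tau))\rho_{ij}=(1-\kappa')\rho_{ij}.$$
By (14), $\mathbb E\kappa'\ge\kappa_{ij}-O(\varepsilon/n)$. Since $|\rho|\le n$, these terms sum to at most $\sum(1-\kappa_{ij})\rho_{ij}+O(\varepsilon)$.

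Finally, $\Pr_z[z\ge\tau]\le r_{ij}/\tau$ and $\sigma/\tau\le\sum_{j'}\min(t_{ij'},B')/B'$. The terms involving $\sigma$ therefore total at most $4n/\sqrt{B'}=O(\varepsilon)$. Adding all contributions gives $R\le\varepsilon R+S(W,\kappa)+O(\varepsilon)$. ∎

### B.6 Proof of Proposition 4.7

Lowering coordinates to their caps does not increase $f$. In particular, $\min F=0$.

On $E_0$, each slope $(1-\varepsilon)v_{ij}\ge B'/2$ exceeds every value. So all maximizers at $t$ and $t[-i]$ lie in $\mathcal X_\kappa$, and the NAM acts as the rule $(\mathcal X_\kappa,f/(1+h))$. By Lemma 4.3, this event contributes at least $\Pr[E_0]\,\mathbb EJ_V(\hat t)-\varepsilon$.

Now fix $(i,j)$ with $\kappa_{ij}<1$, and suppose that $E_{ij}$ holds and $t_{ij}\ge v_{ij}$. The function
$$\lambda(z)=t_{ij}z-(1-\varepsilon)v_{ij}(z-\kappa_{ij})^+$$
has slope at least $\varepsilon v_{ij}$. The chosen outcome $x$ has objective value at most $\lambda(x_{ij})+L$. The outcome in the hypothesis, with its other coordinates lowered to their caps, has objective value at least $\lambda(1)-L$. Hence $v_{ij}(1-x_{ij})\le2L/\varepsilon$.

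The NAM's potential is nonnegative, so (1) gives
$$p_i\ge F(x)-L\ge(1-\varepsilon)v_{ij}(1-\kappa_{ij})-3L/\varepsilon\ge v_{ij}\big((1-\varepsilon)(1-\kappa_{ij})-3\varepsilon/n\big).$$
These events are disjoint from each other and from $E_0$. The event for $(i,j)$ has probability $\Pr[E_{ij}]\rho_{ij}/v_{ij}$. By (14) and $|\rho|\le n$, they contribute at least $(1-\varepsilon)\sum(1-\kappa_{ij})\rho_{ij}-O(\varepsilon)$. All other payments are nonnegative, and $J_V\ge0$, which completes the proof. ∎

### B.7 Proof of Theorem 3.1

The case of zero values is trivial. Otherwise, it suffices to earn $(1-O(\varepsilon))\mathrm{OPT}$ when $1/\varepsilon$ is an integer. Normalize by Lemma 4.5, and take an AMA earning at least $(1-\varepsilon)\mathrm{OPT}$. Proposition 4.6 gives a level and a pair $(W,\kappa)$ whose score is at least $(1-2\varepsilon)\mathrm{OPT}-O(\varepsilon)$.

**Compression.** Divide values and costs by $\mu$, and apply Proposition 4.4 to $\hat t/\mu$ and $\rho/\mu$, with
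$$H=nB/\mu,\qquad\eta=\varepsilon h/\mu.$$
Here $H\ge1$ because $B\ge8$. Both $1/\eta$ and $\ln H$ are polynomial in $n/\varepsilon$, and $\mu\eta(n+1/h)\le2\varepsilon$. Scaling back, the potential $V$ of $(\mathcal X_{\bar\kappa},\mu c_\varphi)$ satisfies
$$S(V,\bar\kappa)\ge(1-2\varepsilon)\mathrm{OPT}-O(\varepsilon).\tag{15}$$

**The network.** We show that any offsets and caps yield a network earning at least $(1-\varepsilon)S(V,\bar\kappa)-O(\varepsilon)$. Let $A$ and $P$ count the features and forms. Let $m_0$ be an upper bound on $(A+1)/\eta$ over all levels and priors.

If $m\ge m_0$, let $Z$ consist of the $A+1$ goods with the smallest values of $\mathbb E|\hat t^j|+|\rho^j|$. These values sum to at most $2\mu\eta$. Take $f$ from Proposition 4.2, and raise the caps on $Z$ to one. With cost $\mu f$, the new potential agrees with $V$ on profiles that vanish on $Z$. Both potentials are $1$-Lipschitz, so the score changes by $O(\mu\eta(n+1/h))=O(\varepsilon)$.

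If $m<m_0$, take $Z=\emptyset$ and $f=c_\varphi$.

In both cases, $\mu(f-c_\varphi(0))$ has minimum zero and is nondecreasing outside $Z$. Give a single good $j\notin Z$ to buyer $i$, and choose the columns in $Z$ optimally. The cost is at most $\mu(H+1)\le2nB\le L$. Proposition 4.7 therefore applies and gives the claimed revenue. With (15) and $\mathrm{OPT}\ge\frac12$, this proves (b).

For $m\ge m_0$, the cost (2) has one hidden layer and size $O(n|\mathcal D|m+AP)$, where $|\mathcal D|\le(n/\varepsilon)^{O(n)}$. For $m<m_0$, it is a maximum of at most $Pm^A2^{nm}$ affine functions. It is then an ICNN of size at most $\exp\exp\exp\mathrm{poly}(n/\varepsilon)$. This proves (a).

**The algorithm.** The normalization, the numbers $v_{ij}$ and $\rho_{ij}$, and the template of each level can be computed from the marginals within the stated time, as follows.

The only quantities that involve several marginals are the expectations of functions of a single column in Step (a). To compute them with an exponent independent of $n$, first round each entry of $\hat t/\mu$ down to a power of $1+\eta$, and set entries below $\eta/(nm)$ to zero. This changes the profile by $O(\eta)$ in expected norm, and so changes every score by $O(\varepsilon)$. Each column now takes at most $(2+2\eta^{-1}\ln(Hnm/\eta))^n$ values. This is at most $m$ times a function of $n$ and $\varepsilon$. Build the template for the rounded prior by enumeration.

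Shift the offsets so that $\varphi_\emptyset=0$. Round the offsets and the caps up to multiples of $\eta$. Since $c_\varphi$ is nondecreasing, this changes $V(t)$ by at most $\mu\eta+\eta|t|$, and the score by $O(\varepsilon)$. Hence some candidate on this grid satisfies (15). Over all levels, the number of candidates is bounded in terms of $n$ and $\varepsilon$.

Each evaluation of $J_V$ takes $n+2$ linear programs. We have $0\le J_V(\hat t)\le|\hat t|$ and $\Pr[E_0]\,\mathbb E|\hat t|^2\le18n^2B$. By Chebyshev's inequality and a union bound, a number of samples depending only on $n$ and $\varepsilon$ estimates all scores within $\varepsilon$, with probability $0.99$. Build the network for the candidate with the largest estimate. ∎

### B.8 Proof of Theorem 3.2

Again assume that $1/\varepsilon$ is an integer. Put $\mu=n\max(1,\mathrm{SW})$, $h=\varepsilon/n^2$ and $\eta=\varepsilon h/n$. Take an AMA earning at least $\mathrm{OPT}-\varepsilon$. Apply Proposition 4.4 to $t/\mu$, with $H=1$, $\rho=0$ and all caps equal to one. The new caps are also one.

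Build $f$ as in Appendix B.7, and use the cost $\mu f/(1+h)$. Applying both bounds of Lemma 4.3, the revenue lost relative to the AMA is
$$O\big(\mu\eta(n+1/h)\big)+nh\mu=O\big(\varepsilon\max(1,\mathrm{SW})\big).$$
Rescaling $\varepsilon$ completes the proof. ∎

### B.9 Proof of Theorem 3.3

**(a)** Let $\Omega(t)=\sum_j\max_it_{ij}$. Its mean is $\mathrm{SW}=mn/(n+1)$, and its variance is at most $m$. Consider the AMA with cost zero for the empty outcome and cost $\mathrm{SW}-m^{2/3}$ for every deterministic allocation of all goods.

With probability at least $1-m^{-1/3}$, we have $|\Omega-\mathrm{SW}|<m^{2/3}$. The allocation is then efficient, and each buyer's utility is at most $2m^{2/3}$. Hence $\mathrm{OPT}\ge\mathrm{SW}-O(nm^{2/3})$.

Revenue is at most welfare. For large $m$, an AMA with outcome set $K$ that earns $(1-\varepsilon)\mathrm{OPT}$ therefore satisfies
$$\mathbb E\max_{x\in K}\big(t\cdot x-\Omega(t)\big)\ge-\varepsilon m.$$

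For $\zeta>0$ and $z\in\Delta_n$, convexity and symmetry give
$$\mathbb Ee^{\zeta(t^j\cdot z-\max_it_{ij})}\le\mathbb Ee^{\zeta(t_{1j}-\max_it_{ij})}\le\frac1n+\frac1\zeta.$$
Indeed, buyer 1 is highest with probability $1/n$. Integrating her value below the others' maximum contributes at most $1/\zeta$.

Jensen's inequality and independence now give $e^{-\zeta\varepsilon m}\le|K|(1/n+1/\zeta)^m$. Thus $\ln|K|\ge m(\ln n-n/\zeta-\zeta\varepsilon)$. Take $\zeta=\sqrt{n/\varepsilon}$.

**(b)** Let buyer 1 value every good at one, and let all other values be zero. Then $\mathrm{OPT}=m$. Suppose the network has no nonzero weight on the columns of $m'$ goods. Giving those goods to buyer 1 does not change the cost, so her utility $W(t)-W(0)$ is at least $m'$. Revenue is then at most $m-m'$. The network must therefore read at least $(1-\varepsilon)m$ columns. ∎
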